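# Semismooth support vector machines on nearly separable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth method of Ferris and Munson trains a two-norm support vector machine by applying Newton's method to a Fischer-Burmeister reformulation. Its iteration count was observed to stay fixed as the sample grew. This paper determines what the count depends on for a class of random problems. The data are $m$ observations from a bounded distribution that is symmetric about a separating hyperplane, with density of order $|t|^{s-1}$ at distance $|t|$ from it. To these are added $n$ mislabeled observations whose mean squared distance from the hyperplane is bounded below. The number of features and the penalty parameter are fixed, $\eta=(n+1)/m$ is small, and the method starts at zero and always uses the Newton direction. With full steps, a fixed relative accuracy is reached in $\log(1/\eta)/((s+2)\log\Lambda)+O(1)$ iterations, where $\Lambda$ is an explicit constant depending only on $s$ and the penalty parameter. With the monotone Armijo linesearch and a parameter $\sigma>s/(2s+2)$, at least a power of $1/\eta$ iterations are required. For uniformly distributed separable points and $\sigma>1/4$, the linesearch thus raises the count from order $\log m$ to at least order $m^{(4\sigma-1)/6}$.

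## 1. Introduction

Ferris and Munson [5] solve the two-norm support vector machine by writing its optimality conditions as a semismooth system and applying a damped Newton method. They prove global convergence and a Q-quadratic rate for each data set. Their computations show two things that this theory does not address. The method took ten iterations at every sample size from 1 million to 60 million observations. Furthermore, the nonmonotone rule in their code accepted the full Newton step in every test, although the algorithm is stated with a monotone linesearch.

This paper asks what governs the number of iterations, and whether the choice of linesearch matters. Both questions are answered for data that are symmetric about a hyperplane and separated by it, apart from a small fraction of mislabeled observations.

With full steps, the count is governed by the fraction of mislabeled observations. Each iteration shrinks the margin by a factor that tends to a constant $\Lambda$, until the mislabeled observations or the regularization stop it. The constant does not depend on the number of features or on the distribution away from the hyperplane. For a density that is positive at the hyperplane and penalty parameter one, $\Lambda\approx1.27$, and a tenfold reduction of $\eta$ costs about 3.2 iterations. The count is therefore bounded in $m$ when a fixed small fraction of the labels is wrong, and grows like $\log m$ when none is (Theorem 1).

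With the monotone linesearch, the same data can require exponentially more iterations. The Armijo test forces the merit function to fall faster than the margin can shrink, which is possible only if the steps tend to zero. For a density that is positive at the hyperplane, this happens whenever the Armijo parameter exceeds $1/4$. For every admissible parameter, it happens when the density is sufficiently concentrated near the hyperplane (Theorem 2).

Other Newton methods for this problem are known to terminate finitely [9, 11] or to converge quadratically [13]. Global rates for a regularized semismooth method are given in [1], with constants that depend on the problem. The closest explanation of a constant iteration count is the mesh-independence theorem of Hintermüller and Ulbrich [8]. It is local and presumes a regular solution of the limiting problem, whereas the limiting problem here has no solution at all. Cycling [2] and a lower bound for a linesearch variant [4] are known for the Newton-min method on specially constructed complementarity problems. No earlier iteration count on random data for the method of [5] is known to the author.

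Three familiar ideas are used below. The shrinking active set resembles Michelot's projection method [12]. The one-sided convergence is like that of active-set methods for M-matrices [7]. The growth factor is identified by the comparison argument of nonlinear Perron-Frobenius theory [10].

Section 2 describes the problem and the data. Section 3 writes the Newton step as a weighted least squares fit and derives the properties of the Fischer-Burmeister function that are needed. Section 4 proves the two iteration counts.

## 2. Support vector machines

Given observations $a_i\in\Re^f$ with labels $d_i=\pm1$ and a parameter $\nu>0$, the two-norm support vector machine is
$$
\min_{w,\gamma}\ \tfrac12\|w\|^2+\tfrac\nu2\sum_i (r_i)_+^2,\qquad r_i:=1-d_i(a_i^Tw-\gamma).
$$
With $w=\sum_i x_id_ia_i$ and $F_i:=x_i/\nu-r_i$, its optimality conditions are
$$
0\le x\perp F\ge0,\qquad \textstyle\sum_i d_ix_i=0. \tag{1}
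$$
They have a unique solution when both classes are present [5, Theorem 1]. The index $i$ is usually dropped.

Write $a=(y,t)$ with $t\in\Re$, and let $t=0$ be the separating hyperplane. No generality is lost, since the method below is unaffected by rigid motions of the data. Two assumptions are made.

**(A1)** The *clean* observations are the first $m$ terms of an independent sequence with density $|t|^{s-1}p(y,t)$, where $s>0$, and they have labels $d=\operatorname{sign}t$. The function $p$ is bounded, has bounded support, is even in $t$, and satisfies
$$
p_0:=\int p(y,0)\,dy>0,\qquad \int\sup_{|t|\le h}|p(y,t)-p(y,0)|\,dy\le Ch .
$$

**(A2)** There are $n\ge0$ further *mislabeled* observations, for which $dt<0$. They lie in a fixed bounded set, and the sum of their values of $t^2$ is at least a fixed positive multiple of $n$. Otherwise they are arbitrary.

For example, (A1) holds with $s=1$ for the uniform distribution on a convex body cut by a hyperplane of symmetry. The quantities $f$, $\nu$, $s$ and $p$ are fixed. Positive constants $c$ and $C$ may depend on them, and $\asymp$ denotes equality up to such constants.

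Set $\psi=(y,-1)$, $b=(dt,d\psi)$ and $u=(\kappa,\beta)$, where $\kappa$ is the $t$-component of $w$ and $\beta$ consists of the other components and $\gamma$. Then
$$
r=1-b^Tu=1-\kappa dt-d\beta^T\psi .
$$
The number $h=1/\kappa$ is the width of the margin, and $\beta$ measures its tilt and offset. The matrix $S:=\int\psi\psi^Tp(y,0)\,dy$ is positive definite.

Let $\langle\cdot\rangle$ denote the sum over all observations divided by $m$. Let $\langle\cdot\rangle_c$ and $\langle\cdot\rangle_o$ be its clean and mislabeled parts, and let $E$ denote expectation under (A1). Define
$$
\eta:=\frac{n+1}{m},\qquad \lambda:=\frac1{m\nu}+\langle t^2\rangle_o\asymp\eta,\qquad h_*:=\Big(\frac{(s+1)(s+2)\lambda}{2p_0}\Big)^{1/(s+2)} .
$$
Limits are taken along an arbitrary sequence of data sets with $\eta\to0$, which forces $m\to\infty$.

**Proposition 1.** *With probability one, the following hold for all large $m$.*

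*a. Uniformly over sets $A$ described by a fixed number of polynomial inequalities of degree at most two in $b$,*
$$
|\langle 1_A\rangle_c-E1_A|\le C\big(\sqrt{E1_A\,\log m/m}+\log m/m\big).
$$

*b. Let $\zeta:=m^{-1/(s+2)}\sqrt{\log m}$. Uniformly over $cm^{-1/(s+2)}\le h\le1$, over $\beta$ with $|\beta^T\psi|\le\frac12$ on the support, and over polynomials $P$ of degree at most two with bounded coefficients,*
$$
h^{-s}\big\langle P(|t|/h,d\psi)1_{r>0}\big\rangle_c=\sum_{d=\pm1}\int\!\!\int_0^{1-d\beta^T\psi}\!\!P(v,d\psi)\,v^{s-1}dv\,p(y,0)\,dy+O(h+\zeta).
$$

*Proof.* The sets in (a) form a class of finite VC dimension. The displayed bound is the Vapnik-Chervonenkis relative deviation inequality [3, Theorem 5.1] with failure probability $m^{-2}$, and the Borel-Cantelli lemma applies. For (b), apply (a) to the level sets of $P$ inside $\{r>0\}$, a set of probability $O(h^s)$. Then replace $p(y,t)$ by $p(y,0)$ using (A1). □

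Equations in $u$ will often be *scaled at width $h$*. This means that $b$ is replaced by $(dt/h,d\psi)$, the unknown by $(\kappa h,\beta)$, and the averages are divided by $h^s$.

Suppose that $\lambda=O(h^{s+2})$. In a scaled least squares system with weights in $[0,1]$, the regularization and the mislabeled observations then contribute at most $\lambda/h^{s+2}$ to the first diagonal entry. Equality holds if the mislabeled observations have weight one. Their contribution to every other entry, and to the right-hand side, is $O(h)$.

**Proposition 2.** *The solution satisfies $(\kappa^*h_*,\beta^*)\to(1,0)$. In particular, $\|w^*\|\asymp\eta^{-1/(s+2)}$, and the fraction of support vectors is of order $\eta^{s/(s+2)}$.*

*Proof.* Divide the objective by $m\nu$ and scale at width $h_*$. By Proposition 1, its gradient converges uniformly near $(1,0)$ to the gradient of
$$
\frac{p_0\kappa^2}{(s+1)(s+2)}+\frac12\sum_{d}\int\!\!\int_0^\infty(1-\kappa v-d\beta^T\psi)_+^2\,v^{s-1}dv\,p(y,0)\,dy .
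$$
At $(1,0)$ this function has zero gradient and a positive definite Hessian. Convexity gives the convergence of the minimizers, and Proposition 1(b) counts the support vectors. □

## 3. Algorithm

The Fischer-Burmeister function [6] is $\phi(x,F)=x+F-\sqrt{x^2+F^2}$. It is concave and positively homogeneous. Let $(D_a,D_b)$ be its gradient at $(x,F)$, or any supergradient when $(x,F)=0$. Then $D_a,D_b\in[0,2]$ and $D_a+D_b\ge2-\sqrt2$. Put $\rho:=-\phi(x,F)$ and $\Psi:=\langle\rho^2\rangle$.

The method starts at $(x,\gamma)=0$. It linearizes the equations $\phi(x_i,F_i)=0$ and $\sum_i d_ix_i=0$, solves for the *Newton point* $(\hat x,\hat\gamma)$, and moves a fraction $\alpha$ of the way there. The Newton point exists and is unique [5, Theorem 6]. Two rules for $\alpha$ are considered.

* *Full steps:* $\alpha=1$, as in the computations reported in [5].
* *Linesearch:* $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ for which $\Psi_{\rm new}\le(1-2\sigma\alpha)\Psi$, where $\sigma\in(0,\frac12)$. This is rule (10) of [5].

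The optional switch to a gradient direction in [5], which was never needed in the tests there, is omitted.

### 3.1. The Newton step

Define the *weight* of an observation and two measures of its error by
$$
\omega:=\frac{D_b}{\nu D_a+D_b},\qquad \delta:=r_+-\frac x\nu,\qquad \tilde\delta:=\omega r-\frac x\nu .
$$
Let $R$ be the diagonal matrix with $u^TRu=\|w\|^2$. Every iterate satisfies $\sum_i d_ix_i=0$, and hence
$$
\langle xb\rangle=Ru/m. \tag{2}
$$

**Proposition 3.** *Under either rule, every iterate has the following properties.*

*a. The Newton point satisfies $\hat x=\nu\omega\hat r$. With $\Delta u=\hat u-u$,*
$$
\langle\omega\hat rb\rangle=\frac{R\hat u}{m\nu},\qquad \Big(\langle\omega bb^T\rangle+\frac R{m\nu}\Big)\Delta u=\langle\tilde\delta b\rangle. \tag{3}
$$

*b. $\rho\ge0$ and $\rho_{\rm new}\ge(1-\alpha)\rho$.*

*c. $\delta\asymp\tilde\delta\asymp\rho$, and $|r|\,|\omega-1_{r>0}|=\delta-\tilde\delta\le\delta$.*

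*d. If $r>0$, then $\omega\ge c$. If $r<0$, then $1-\omega\ge c$.*

*Proof.* By homogeneity, $\phi=D_ax+D_bF$. The Newton equation is therefore
$$
D_a\hat x+D_b\hat F=0, \tag{4}
$$
which gives $\hat x=\nu\omega\hat r$. Substitution in (2) proves (a).

Concavity and (4) give $\phi_{\rm new}\le(1-\alpha)\phi$. Since $\phi=-2$ initially, (b) follows.

For fixed $r$, the function $x\mapsto\phi(x,x/\nu-r)$ vanishes at $\nu r_+$ and has slope $D_a+D_b/\nu\asymp1$. Hence $\delta\asymp\rho$. Also $\tilde\delta=\rho/(\nu D_a+D_b)$, and the identity in (c) follows from the definitions.

Finally, $\delta\ge0$ implies that $F\le0$ and $D_b\ge1$ when $r>0$, and that $x\le0$ and $D_a\ge1$ when $r<0$. This proves (d). □

### 3.2. The Fischer-Burmeister function

After full steps, the weight of an observation depends only on the signs of its past residuals. Let
$$
g(T):=\frac{\sqrt{1+T^2}-1}{\sqrt{1+T^2}+T},\qquad g(\infty):=\tfrac12,\qquad T_1:=\tfrac12,\qquad T_{j+1}:=g(T_j).
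$$
The function $g$ is increasing and 1-Lipschitz, with $g(T)\le T^2/2$. Hence $T_j\le2^{1-2^j}$. Define
$$
\bar\omega_0:=1,\qquad \bar\omega_j:=\frac{T_j}{T_j+\nu}\quad(j\ge1),\qquad \pi_j:=\bar\omega_j-\bar\omega_{j+1}>0 .
$$
The $\pi_j$ sum to one and decay doubly exponentially.

**Proposition 4.** *Suppose that full steps are taken, and let $r^k$ and $\omega^k$ be the residual and weight of an observation at iterate $k$.*

*a. If its last $l$ residuals are negative, then $\omega^k\le CT_l$.*

*b. If $l$ positive residuals are followed by $j\ge0$ negative ones, then $\omega^k=\bar\omega_j+O(T_l)$.*

*c. If the residuals $r^i$ with $k/2\le i\le k$ consist of a positive run followed by a negative run, either of which may be empty, then*
$$
\omega^k=\sum_{0\le j\le k/2}\pi_j1_{r^{k-j}>0}+O(T_{\lceil k/4\rceil}).
$$

*Proof.* Let $T=D_a/D_b$, so that $\omega=1/(1+\nu T)$. By (4), the next pair $(x,F)$ is a multiple of $(1,-T)$ whose sign is that of the next residual. Evaluating the gradient of $\phi$ there gives
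$$
T_{\rm new}=g(T)\ \text{ if } r_{\rm new}>0,\qquad 1/T_{\rm new}=g(1/T)\ \text{ if } r_{\rm new}<0 .
$$
Thus $l$ positive residuals give $T\le T_l$, and $l$ negative ones give $1/T\le T_l$. This proves (a), and (b) for $j=0$.

If $T\le T_l$, one negative residual gives $1/T=\frac12+O(T_l)$, and further applications of $g$ do not increase the error. This proves (b). In (c), one of the two runs has length at least $k/4$, so either (a) or (b) applies. □

The next result shows that an observation which crosses the margin during a step adds to the merit function, whatever its current error.

**Proposition 5.** *There are $c_1,c>0$, depending only on $\nu$, such that $r\hat r<0$ and $|r|\le c_1\alpha|\hat r|$ imply*
$$
\rho_{\rm new}^2\ge(1-\alpha)^2\rho^2+c\,\alpha^2\hat r^2 .
$$

*Proof.* Put $z=(1-\alpha)(x,F)$ and $v=\alpha(\hat x,\hat F)$, so that $\|v\|\asymp\alpha|\hat r|$. It must be shown that $\phi(z+v)^2\ge\phi(z)^2+c\|v\|^2$.

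Since $r$ and $\hat r$ have opposite signs, Proposition 3(d) gives $\hat r_+-\omega\hat r\ge c|\hat r|$, and hence $|\phi(v)|\ge c\|v\|$. As $\phi$ is Lipschitz, the claim holds when $\|z\|\le\epsilon\|v\|$ for a sufficiently small constant $\epsilon$.

Now let $\|z\|>\epsilon\|v\|$. Proposition 3(c) gives $\|z\|\le C(|\phi(z)|+|r|)$, while $|r|\le Cc_1\|z\|/\epsilon$. Thus $|\phi(z)|\ge c\|z\|$ if $c_1$ is small.

Write $v=\xi z+v_\perp$ with $v_\perp$ orthogonal to $z$. From $\nabla\phi(z)^Tv=0$ and $\nabla\phi(z)^Tz=\phi(z)$ it follows that $|\xi|\,\|z\|\le C\|v_\perp\|$. Hence $\|v_\perp\|\ge c\|v\|$, and
$$
\phi(z)-\phi(z+v)=\|z+v\|-\frac{z^T(z+v)}{\|z\|}\ge\frac{\|v_\perp\|^2}{2\|z+v\|}\ge\frac{c\|v\|^2}{\|z\|}.
$$
Multiplication by $|\phi(z)|+|\phi(z+v)|\ge c\|z\|$ completes the proof. □

### 3.3. The population iteration

For a given sequence of steps, the *population iteration* is obtained by replacing $\langle\cdot\rangle$ with $E$ and dropping the terms $R/m$. Propositions 3 and 4 continue to apply. By symmetry, $\beta=0$ throughout and the weights depend only on $|t|$. Equations (2) and (3) become
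$$
E\,\delta|t|=E\,r_+|t|>0,\qquad E\,\omega|t|(1-\hat\kappa|t|)=0,\qquad \Delta\kappa=\frac{E\,\tilde\delta|t|}{E\,\omega t^2}>0. \tag{5}
$$

**Proposition 6.** *With probability one, the following holds for every finite sequence of dyadic steps. As $\eta\to0$, the iterates $u^k$ and the merit values $\Psi_k$ converge to those of the population iteration.*

*Proof.* The pair $(x,F)$ and the weight of an observation are locally bounded functions of $b$ and of the preceding Newton points. They are continuous at the population values of those points for almost every $b$, since $r\ne0$ implies $(x,F)\ne0$.

By induction and the strong law of large numbers, applied to suprema and infima over small parameter neighborhoods, the averages in (3) and the merit values converge. The $o(m)$ mislabeled observations do not affect the limits. The matrix $E\,\omega bb^T$ is nonsingular by Proposition 3(d), so the next Newton point converges too. There are only countably many step sequences. □

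## 4. Iteration counts

Fix $\varepsilon\in(0,\frac12]$, and let $N$ be the first $k$ for which $\|w^k-w^*\|\le\varepsilon\|w^*\|$.

### 4.1. Full steps

Let $M_q(\Lambda):=\sum_{j\ge0}\pi_j\Lambda^{qj}$, and define $\Lambda=\Lambda(\nu,s)>1$ by
$$
\Lambda\,\frac{M_{s+2}(\Lambda)}{M_{s+1}(\Lambda)}=\frac{s+2}{s+1}. \tag{6}
$$
The left side equals one at $\Lambda=1$. It is increasing, as differentiation of its logarithm shows, and it exceeds $\Lambda$ when $\Lambda>1$. Hence (6) has a unique solution, and $\Lambda<(s+2)/(s+1)$.

For a positive sequence $h=(h_i)$, let
$$
G_k(h):=\frac{s+1}{s+2}\cdot\frac{\sum_{j\le k/2}\pi_jh_{k-j}^{s+2}}{\sum_{j\le k/2}\pi_jh_{k-j}^{s+1}} .
$$
This number is the zero of the increasing function
$$
\hat h\mapsto\sum_{j\le k/2}\pi_jQ(\hat h,h_{k-j}),\qquad Q(\hat h,x):=\int_0^x(\hat h-t)t^s\,dt .
$$
The function $Q(\hat h,x)$ is strictly decreasing in $x$ for $x\ge\hat h$. This yields a comparison principle.

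**(C)** Suppose that all entries of $h$ and $h'$ with index in $[k/2,k]$ are at least $G_k(h')$. If $h\le h'$ on those indices, then $G_k(h)\le G_k(h')$. If $h\ge h'$ there, then $G_k(h)\ge G_k(h')$.

For a geometric sequence $h'_i=A\Lambda^{-i}$, equation (6) gives $G_k(h')=A\Lambda^{-k-1}(1+O(\Lambda^{-k}))$.

**Proposition 7.** *Let $H_k=1/\kappa_k$ in the population iteration with full steps. Then $H_k\Lambda^k$ converges to a limit $M\in(0,\infty)$.*

*Proof.* By (5), $H_k$ decreases. If it had a positive limit, then $\omega^k\to1_{r>0}$ almost everywhere by Proposition 4, and (5) would give $E\,r_+|t|=0$ in the limit. Hence $H_k\to0$.

Next consider $E\,\omega|t|(1-q|t|/H_k)$ for a large constant $q$. Its positive part is at most $C(H_k/q)^{s+1}$. The range $H_k/2<|t|<H_k$ contributes at most $-cH_k^{s+1}$, by Proposition 3(d). The expectation is therefore negative, and $H_{k+1}\ge cH_k$.

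Each residual changes sign at most once. Proposition 4(c), (5) and (A1) now give
$$
H_{k+1}=G_k(H)(1+O(\epsilon_k)),\qquad \epsilon_k:=H_k+\Lambda^{-k}. \tag{7}
$$
The bound $H_{k-j}\le C^jH_k$ makes all the sums over $j$ converge uniformly.

In particular, if $H_{k-j_0}/H_k$ is close to one for a large fixed $j_0$, then $H_{k+1}/H_k$ is close to $(s+1)/(s+2)$. Thus $H_{k+1}\le(1-c)H_{k-j_0}$ for all large $k$, and $\sum\epsilon_k<\infty$.

Compare $H$ with geometric sequences $h'$ by means of (C). In an upper comparison the hypothesis of (C) can fail only if $H_k<G_k(h')$, and then $H_{k+1}<G_k(h')$ anyway. It follows that the maximum and minimum of $H_i\Lambda^i$ over $[k/2,k]$ deteriorate by at most a factor $1+O(\epsilon_k)$ per step. Hence $H_k\asymp\Lambda^{-k}$.

Let $M=\limsup H_k\Lambda^k$. Choose a sequence of indices $k$ along which $H_{k+1}\Lambda^{k+1}\to M$ and $H_{k-j}\Lambda^{k}\to x_j$ for every $j$. Then $M/\Lambda\le x_j\le M\Lambda^j$. By (7) and (6),
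$$
\sum_j\pi_jQ(M/\Lambda,x_j)=0=\sum_j\pi_jQ(M/\Lambda,M\Lambda^j).
$$
Strict monotonicity forces $x_j=M\Lambda^j$ for all $j$. So $H_i\Lambda^i$ is arbitrarily close to $M$ on arbitrarily long and late stretches of indices.

Apply the lower comparison from the end of such a stretch, of length $l$, onward. The indices preceding the stretch cause a total relative error of $O(\sum_{j\ge l}j\pi_j\Lambda^{(s+2)j})$, which tends to zero with $1/l$. Hence $\liminf H_k\Lambda^k\ge M$. □

**Theorem 1.** *Assume (A1) and (A2), and let full steps be taken. With probability one, there are $\eta_0>0$ and $C$ such that*
$$
\Big|N-\frac{\log(1/\eta)}{(s+2)\log\Lambda}\Big|\le C\qquad\text{whenever }\eta\le\eta_0 .
$$
*The same holds if the definition of $N$ also requires $\max_i\rho_i\le\varepsilon$.*

*Proof.* Let $K$ be the integer part of $\log(1/\eta)/((s+2)\log\Lambda)$, so that $h_*\asymp\Lambda^{-K}$. It suffices to show that every sequence of data sets with $\eta\to0$ has a subsequence on which $N-K$ is bounded.

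Put $h_k=1/\kappa_k$ and $\xi_k=\log(h_k\Lambda^k/M)$. Fix a small $\epsilon>0$, and then large integers $k_0$ and $\ell$.

*The geometric phase.* The first claim is that
$$
|\xi_i|\le\epsilon\quad\text{and}\quad\|\beta_i\|\le\epsilon\qquad\text{for }k_0/2\le i\le K-\ell. \tag{8}
$$
By Propositions 6 and 7, $|\xi_i|\le\epsilon/2$ for $k_0/2\le i\le k_0$, and $\sum_{i\le k_0}\|\beta_i\|\to0$. Suppose that (8) holds up to some $k$ with $k_0\le k<K-\ell$.

For small $\epsilon$, the clean sets $\{r^i>0\}$ with $k/2\le i\le k$ are nested, and all mislabeled observations have positive residuals. Proposition 4(c) therefore gives the weights. It does not apply to an observation with some $r^i=0$. However, almost surely at most $2f$ clean observations have this property for each $i$, and by Proposition 4(a) their effect is absorbed in the sampling error.

Scale (3) at width $h_k$ and apply Proposition 1(b) to each set $\{r^{k-j}>0\}$. Let
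$$
B_k:=\sum_{j\le k/2}\pi_j\Lambda^{(s+2)j}\|\beta_{k-j}\|,\qquad e_k:=\Lambda^{-k}+\zeta .
$$
Up to $O(B_k+e_k)$, the scaled matrix is block diagonal with uniformly positive definite blocks, and the second block of the right-hand side vanishes. Hence $\|\beta_{k+1}\|=O(B_k+e_k)$ and
$$
h_{k+1}=G_k(h)\big(1+O(B_k+e_k+\lambda/h_k^{s+2})\big). \tag{9}
$$

A sharper estimate is needed for $\beta_{k+1}$. To first order in $\beta_i$ and $\hat\beta$,
$$
\sum_d d\int\psi\int_0^{h_i(1-d\beta_i^T\psi)}(1-\hat\kappa t-d\hat\beta^T\psi)\,t^{s-1}dt\,p(y,0)\,dy
=2h_i^sS\Big((\hat\kappa h_i-1)\beta_i-\frac{\hat\beta}s\Big).
$$
Multiply by $\pi_{k-i}$ and sum over $i$. By (8) and (9), $\hat\kappa h_{k-j}=\Lambda^{j+1}(1+O(\epsilon))$. The second block of (3) thus gives
$$
\beta_{k+1}=\sum_{j\le k/2}c_j\beta_{k-j}+O(\epsilon B_k+e_k),\qquad c_j:=\frac{s\,\pi_j\Lambda^{sj}(\Lambda^{j+1}-1)}{M_s}. \tag{10}
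$$
The $c_j$ are positive. By (6) and the Cauchy-Schwarz inequality,
$$
\sum_jc_j=s\Big(\frac{s+2}{s+1}\cdot\frac{M_{s+1}^2}{M_sM_{s+2}}-1\Big)\le\frac s{s+1}<1 .
$$
For small $\epsilon$, taking norms in (10) and summing over the iterations therefore gives
$$
\sum_{i\le k+1}\|\beta_i\|\le C\Lambda^{-k_0}+o(1), \tag{11}
$$
because $K\zeta\to0$. By (9) and (C),
$$
|\xi_{k+1}|\le\max_{k/2\le i\le k}|\xi_i|+C\big(B_k+e_k+\Lambda^{-(s+2)(K-k)}\big).
$$
These increments sum to $O(\Lambda^{-k_0}+\Lambda^{-(s+2)\ell})+o(1)$, which is less than $\epsilon/2$. This proves (8).

Since $k_0$ may be taken arbitrarily large, (11) also shows that $\max_{i\le K-\ell}\|\beta_i\|\to0$. Moreover, $\|w^k\|<\|w^*\|/2$ for all $k\le K-\ell$ when $\ell$ is large. Hence $N>K-\ell$.

*The final phase.* Pass to a subsequence on which $\kappa_{K+j}h_*$ has a limit $\bar\kappa_j$ for every $j\le-\ell$. The second claim is that $(\kappa_{K+j}h_*,\beta_{K+j})\to(\bar\kappa_j,0)$ for every integer $j$, where $\bar\kappa_j$ is nondecreasing and
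$$
\int_0^\infty\omega_j(v)(1-\bar\kappa_{j+1}v)\,v^s\,dv=\frac{\bar\kappa_{j+1}}{(s+1)(s+2)}. \tag{12}
$$
Here $\omega_j(v)$ is the weight generated by the signs of $1-\bar\kappa_iv$ for $i\le j$.

Suppose that convergence and monotonicity hold up to $j$, and scale (3) at width $h_*$. A clean observation with $|t|/h_*\asymp\Lambda^l$ has had negative residuals for at least $l-O(1)$ iterations, so Proposition 4(a) makes the tails uniformly small. On a bounded range of $|t|/h_*$, Proposition 4(b) determines the weights to any accuracy from finitely many signs. Proposition 1(a) then gives convergence of the averages. The limiting system is block diagonal, and its solution is $(\bar\kappa_{j+1},0)$ with $\bar\kappa_{j+1}$ given by (12).

Subtracting two consecutive instances of (12) shows that $\bar\kappa_{j+1}-\bar\kappa_j$ is a positive multiple of
$$
\int_0^\infty(\omega_j-\omega_{j-1})(1-\bar\kappa_jv)\,v^s\,dv .
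$$
The product $(\omega_j-\omega_{j-1})(1-\bar\kappa_jv)$ is the limit of $\tilde\delta\ge0$, so the claim follows.

Since $\omega r\le r_+$, equation (12) implies $\bar\kappa_{j+1}\le1$. Thus $\bar\kappa_j$ has a limit $\bar\kappa$, and $\omega_j(v)\to1_{\bar\kappa v<1}$ almost everywhere. Dominated convergence in (12) gives $\bar\kappa=1$. By Proposition 2, $N\le K+j$ for some fixed $j$.

It remains to bound the residual. After a full step, $\rho\asymp\delta=r_+-\omega^{k-1}r$, which is at most $|r|$. This is small for clean observations with $|t|/h_*$ near one. At any other observation, the sign of $r$ has been constant for a number of iterations that tends to infinity with $j$. That number is at least $l-O(1)$ when $|r|\asymp\Lambda^l$. Proposition 4 makes $\delta$ uniformly small there as well, once $j$ is large. □

For $s=\nu=1$, the weights $\bar\omega_1,\bar\omega_2,\bar\omega_3$ are approximately $0.3333$, $0.0680$ and $0.0025$, and (6) gives $\Lambda\approx1.270$. As $\nu\to\infty$, $\Lambda$ tends to $(s+2)/(s+1)$.

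### 4.2. Linesearch

Throughout this section, let
$$
\theta:=\frac s{s+1},\qquad \sigma>\frac\theta2,\qquad Z:=\frac\Psi{h^s},\qquad J:=\langle\rho|t|\rangle_c .
$$
The clean observations inside the margin make up a fraction of order $h^s$, so $Z$ is the merit value per such observation. The first proposition shows that the linesearch drives $Z$ to zero. The second shows that a small $Z$ permits only short steps.

**Proposition 8.** *In the population iteration, suppose that each dyadic step $\alpha_k$ passes the Armijo test. When $\alpha_k<1$, suppose also that $2\alpha_k$ does not pass it strictly. Then $h_k\to0$ and $Z_k\to0$.*

*Proof.* Let $\tau_k=\sum_{i<k}\alpha_i$, and suppose first that $\tau_k$ is bounded. By Proposition 3(b), $E\rho|t|$ is then bounded away from zero. So is $\Psi$, and by (5) both $\kappa$ and the Newton directions are bounded.

The gradient of $\phi^2$ is Lipschitz, being homogeneous of degree one and smooth away from the origin. Hence $\Psi_{\rm new}\le(1-2\alpha)\Psi+C\alpha^2$. All steps below a fixed size then pass the test strictly, which contradicts $\alpha_k\to0$.

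Therefore $\tau_k\to\infty$ and $\Psi_k\le4e^{-2\sigma\tau_k}\to0$. The first identity in (5) gives $h_k\to0$.

Residuals decrease along the iteration, so an observation with $r_{\rm new}>0$ has had positive residuals throughout. For such an observation,
$$
\delta_{\rm new}=(1-\alpha)\delta+\alpha(1-\omega)\hat r\le\delta-\alpha\tilde\delta\le(1-c\alpha)\delta .
$$
By Proposition 3(c), $1-\omega^k\le e^{-c\tau_k}/r^k$ on $\{|t|<h_k\}$.

Choose $q>(s+2)/(s+1)$ with $s(q-1)<2\sigma$. The range $|t|\ge h_k$ contributes negatively to the following expectation, so
$$
E\,\omega|t|(1-q\kappa_k|t|)\le2p_0h_k^{s+1}\Big(\frac1{s+1}-\frac q{s+2}+o(1)\Big)<0 .
$$
Thus $\hat\kappa<q\kappa_k$ for large $k$, and $h_{k+1}^s\ge h_k^s\,e^{-s(q-1)\alpha_k}$. Since $\Psi_{k+1}\le e^{-2\sigma\alpha_k}\Psi_k$, it follows that $Z_k\to0$. □

**Proposition 9.** *There is an $\epsilon_0>0$ with the following property for large $m$. Suppose that an iterate has $\kappa>0$ and*
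$$
h\le\epsilon_0,\qquad\|\beta\|\le\epsilon_0,\qquad Z\le\epsilon_0,\qquad\lambda\le\epsilon_0h^{s+2}. \tag{13}
$$
*Then*

*a. $J\asymp h^{s+1}$;*

*b. $\|\beta\|\le C(Z^{1/(s+2)}+h+\zeta)$;*

*c. $|\Delta\kappa|/\kappa+\|\Delta\beta\|\asymp1$;*

*d. every step that passes the Armijo test satisfies $\alpha\le C\sqrt Z+C\zeta^2$.*

*Proof.* Substituting $x/\nu=r_+-\delta$ in (2) gives
$$
\langle\delta b\rangle=\langle r_+b\rangle-\frac{Ru}{m\nu}. \tag{14}
$$
The last term and the mislabeled observations contribute $O(\lambda\kappa+\sqrt{\lambda\Psi})=O(\sqrt{\epsilon_0}\,h^{s+1})$. Since $\langle r_+|t|\rangle_c\asymp h^{s+1}$, the first component of (14) proves (a).

Split the clean observations at $|t|=Ah$, where $A=Z^{-1/(s+2)}$. The Cauchy-Schwarz inequality and (a) give
$$
\langle\rho\rangle_c\le C\sqrt{\Psi(Ah)^s}+\frac J{Ah}\le Ch^sZ^{1/(s+2)} . \tag{15}
$$
By Proposition 1(b),
$$
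h^{-s}\langle r_+d\psi\rangle_c=-\frac2sS\beta+O(\|\beta\|^2+h+\zeta).
$$
The remaining components of (14) now prove (b).

Scale the second system in (3) at width $h$. Its matrix is uniformly positive definite by Propositions 3(d) and 1(b). Its right-hand side is bounded by (a) and (15), and the first component is at least $c$.

The first row of the matrix is also bounded. Indeed, a clean observation with $|t|\ge3h$ has $r\le-|t|/(2h)$, so $\omega\le2h\delta/|t|$ by Proposition 3(c). Together with (a), this gives $\langle\omega t^2\rangle\le Ch^{s+2}$ and $\langle\omega|t|\rangle\le Ch^{s+1}$. Both bounds in (c) follow.

For (d), put $q=\Delta\kappa/\kappa$ and $q'=\Delta\beta-q\beta$. On the clean observations,
$$
\hat r=(1+q)\,r-(q+d\,\psi^Tq').
$$
By (c), the last bracket is bounded. Its square has integral $2p_0q^2+2q'^TSq'\ge c$ with respect to $p(y,0)\,dy$, summed over $d=\pm1$. Hence its absolute value is at least some $c_2>0$ on a set of pairs $(y,d)$ of measure at least $c$.

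For each such pair there is an interval of values of $r$, adjacent to zero and of length $c\alpha$, on which $|\hat r|\ge c_2/2$ and Proposition 5 applies. By (A1), the observations with these two properties have probability at least $c\alpha h^s$. By Proposition 1(a), their number divided by $m$ is at least $c\alpha h^s-C\log m/m$. Propositions 3(b) and 5 give
$$
\Psi\ge\Psi_{\rm new}\ge(1-\alpha)^2\Psi+c\alpha^2\big(c\alpha h^s-C\log m/m\big).
$$
Thus either $\alpha^2\le CZ$ or $\alpha\le C\log m/(mh^s)\le C\zeta^2$. □

**Theorem 2.** *Assume (A1) and (A2), and let the linesearch be used with $s/(2s+2)<\sigma<1/2$. With probability one, there are $\eta_0,c>0$ such that*
$$
N\ge c\,\eta^{-\mu}\quad\text{whenever }\eta\le\eta_0,\qquad\text{where }\ \mu:=\frac{2\sigma(s+1)-s}{2(s+2)} .
$$

*Proof.* Suppose not, and take a sequence of data sets with $\eta\to0$ and $N\eta^\mu\to0$. At each population iterate, all sufficiently short steps pass the Armijo test strictly. By Proposition 6 and a diagonal argument, there is a subsequence on which each $\alpha_k$ is eventually constant. The limiting steps satisfy the hypotheses of Proposition 8.

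Consequently, for any $\epsilon_1>0$, there is a fixed $k_1$ such that $h$, $\|\beta\|$ and $Z$ are eventually below $\epsilon_1$ at iterate $k_1$. Furthermore, $h_{k_1}$ is bounded away from zero.

Let $k_2$ be the first index after $k_1$ at which (13) fails. If $\epsilon_0$ is small, the last condition in (13) and Proposition 2 give $\|w^k\|<\|w^*\|/2$ for $k<k_2$. Hence $k_2\le N$. Since $\mu<1/(2s+4)$, it follows that $k_2\zeta^2\to0$.

For $k_1\le k<k_2$, put
$$
Y_k:=\Psi_k/J_k^{\theta},\qquad a:=\sigma-\theta/2>0,\qquad \tau_k:=\sum_{k_1\le i<k}\alpha_i .
$$
Then $Y_k\asymp Z_k$ by Proposition 9(a). When $\alpha_k\le\frac12$, Proposition 3(b) and the Armijo test give
$$
J_{k+1}\ge J_k\,e^{-\alpha_k-\alpha_k^2},\qquad Y_{k+1}\le Y_k\,e^{-2a\alpha_k+\alpha_k^2}. \tag{16}
$$
Take $\epsilon_1$ small. Induction with Proposition 9(d) then shows that $\alpha_k\le a$ and $Y_k\le Y_{k_1}e^{-a\tau_k}$. In particular, $Z_k\le C\epsilon_1$.

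Also $h_k^{s+1}\le CJ_k\le C\sqrt{\Psi_{k_1}}$. Hence $h_k$ is as small as desired, and so is $\|\beta_k\|$ by Proposition 9(b). By Proposition 9(c) and (d), one more step cannot violate any of the first three conditions in (13). It is therefore the last condition that fails at $k_2$, and
$$
h_{k_2-1}^{s+2}\le C\lambda. \tag{17}
$$

The bound $\alpha_k\le Ce^{-a\tau_k/2}+C\zeta^2$ shows that $\sum_{k_1\le k<k_2}\alpha_k^2\le C$. Now (16) improves to
$$
J_k\ge ce^{-\tau_k},\qquad Y_k\le Ce^{-2a\tau_k}.
$$
Thus $\alpha_k\le Ce^{-a\tau_k}+C\zeta^2$, and
$$
e^{a\tau_{k+1}}\le(1+C\zeta^2)\,e^{a\tau_k}+C .
$$
Since $k_2\zeta^2\to0$, this recursion gives $e^{a\tau_k}\le Ck$. Hence
$$
h_k^{s+1}\ge cJ_k\ge c\,k^{-1/a}.
$$
Combining this with (17) yields $N\ge k_2\ge c\lambda^{-a(s+1)/(s+2)}\ge c\eta^{-\mu}$, a contradiction. □

**Corollary 1.** *Let $m$ points be drawn uniformly from a convex body and labeled by a hyperplane of symmetry. With probability one, the method with full steps takes $\log m/(3\log\Lambda(\nu,1))+O(1)$ iterations. With the linesearch and $\sigma>1/4$, it takes at least $c\,m^{(4\sigma-1)/6}$ iterations for large $m$. Furthermore, for every $\sigma\in(0,\frac12)$ there is a separable distribution with one feature on which full steps take $O(\log m)$ iterations and the linesearch takes at least a power of $m$.*

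*Proof.* Apply Theorems 1 and 2 with $n=0$. For the first two statements take $s=1$. For the last, take the density $\frac s2|t|^{s-1}$ on $[-1,1]$ with $s<2\sigma/(1-2\sigma)$. □

## 5. Conclusions

On the data considered here, the iteration count of the semismooth method with full steps is determined up to an additive constant by three numbers: $\eta$, the exponent $s$, and $\nu$. A count that stays fixed as the sample grows is what a fixed fraction of mislabeled observations produces. On separable data the count grows logarithmically.

The monotone linesearch can replace this logarithm by a power, although the method remains globally and quadratically convergent on each data set. Accepting full steps can therefore save far more than the function evaluations spent in backtracking.

Some questions remain open. Theorem 2 is only a lower bound, and the count with the linesearch for $\sigma\le s/(2s+2)$ is not determined. Symmetry is used only to carry the method through a bounded number of initial iterations, after which the proofs need only the behavior of the density near the hyperplane. Whether the method reaches the same regime from zero for asymmetric distributions is not settled. Finally, the test problem in [5] has integer features and does not satisfy (A1), so the results offer a mechanism for the count observed there but do not prove it.
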